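# ON THE VERIFICATION OF CONSTRAINT QUALIFICATIONS IN INFINITE-DIMENSIONAL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint qualifications are compared according to how hard they are to verify. The programs considered are stationary infinite-horizon linear programs in $\ell_2$, each given by two rational matrices and two rational vectors. For these programs, the closed-subspace qualification of Attouch–Brezis and Gowda–Teboulle is characterized and shown to be $\Sigma^0_1$-complete. Equality of finite primal and dual values is shown to be $\Pi^0_3$-complete, two levels higher in the arithmetical hierarchy. Furthermore, no condition that follows from the Slater condition and excludes a duality gap is decidable. Each lower bound holds with a fixed operator and a fixed objective.

**Key words.** constraint qualifications, duality gap, infinite-horizon linear programming, arithmetical hierarchy

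**AMS subject classifications.** 90C46, 90C48, 49N15, 03D35

## 1. Introduction.

A constraint qualification should be weak enough to apply and simple enough to check. This paper determines limits on meeting both demands when the constraint operator has infinite-dimensional range.

Gowda and Teboulle [8] derived many constraint qualifications from the core condition (R) of Rockafellar [16]. The weakest one they obtain, denoted (GCQ), goes back to Attouch and Brezis [1]. When the range is finite-dimensional, it can be checked by exhibiting a feasible point in the quasi-relative interior, as proposed by Borwein and Lewis [3]. For infinite-dimensional range, [8] ends with a partial result on how (GCQ) might be verified. Further conditions have since been introduced and compared; see [21], [6], [5]. We ask whether (GCQ), or any improvement of it, can be tested, and how close a verifiable condition can come to being necessary.

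These questions require programs with a finite description. We use stationary infinite-horizon linear programs (see [9], [18] for infinite-horizon duality), posed in $\ell_2$ with rational data. Their constraints repeat periodically, like those of the counterexample [8, Ex. 3.3], and their variables are nonnegative. For this class we prove the following.

1. (GCQ) is equivalent to the Borwein–Lewis condition together with two decidable conditions on the matrices. Whenever it holds, it has a finite certificate (Theorem 2.2, Corollary 2.1).
2. Every condition that follows from the Slater condition and excludes a duality gap is undecidable (Theorem 3.1, Corollary 3.1).
3. Having finite and equal primal and dual values is a $\Pi^0_3$-complete property. Thus every sufficient condition with finite certificates misses infinitely many programs for which strong duality holds, even if the certificates may consult an oracle for (GCQ) (Theorem 3.3, Corollary 3.2).
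4. The finite optimal values are exactly the finite upper limits of computable rational sequences. Each such number in $[0,1]$ is a duality gap (Theorems 3.2 and 3.4).

We know of no earlier undecidability result for constraint qualifications. The closest work concerns linear dynamics. Fijalkow et al. [7] prove that reachability in linear control systems is undecidable for certain nonconvex control sets; for polytopes they reduce to it the positivity problem for linear recurrences. Termination of a polyhedral loop from all initial states is undecidable over the integers [10], [23], but decidable over the reals [23]. Monniaux [14] proves that the existence of polyhedral invariants is undecidable for programs with linear guards and updates. Our programs have neither integer variables nor branching, and the two additional quantifiers in item 3 come from the topology of $\ell_2$.

In § 2 we introduce the programs and characterize (GCQ). In § 3 we prove the lower bounds and the upper bounds that match items 3 and 4.

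## 2. Constraint qualifications for stationary programs.

Let $B,C$ be rational $d\times k$ matrices, $b\in\mathbb Q^d$ and $c\in\mathbb Q^k$. Let $X$ and $Y$ be the spaces of square-summable sequences, indexed by $n\ge0$, in $\mathbb R^k$ and $\mathbb R^d$, respectively. Let $S$ be the nonnegative cone of $X$. Define

$$(Ax)_0=Bx_0,\qquad (Ax)_{n+1}=Bx_{n+1}-Cx_n,\qquad f(x)=\sum_{n\ge0}2^{-n}c\cdot x_n .$$

We identify a vector $b\in\mathbb R^d$ with $(b,0,0,\dots)\in Y$. The *stationary program* with these data and its Fenchel–Rockafellar dual are

$$\text{(L)}\qquad \inf\{f(x): Ax=b,\ x\in S\},$$

$$\text{(DL)}\qquad \sup\{b\cdot y_0:\ y\in Y,\ B^Ty_n-C^Ty_{n+1}\le 2^{-n}c\ \text{ for all } n\}.$$

We say that the program has *zero gap* if the two values are finite and equal. *Strong duality* means that, in addition, the dual value is attained.

Let $F$ be the feasible set of (L), and put $E=A(S)-b$. The conditions compared in [8] take the following form.

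- (S) $0\in\operatorname{int}E$.
- (R) $0\in\operatorname{core}E$, that is, $\operatorname{cone}E=Y$.
- (GCQ) $\operatorname{cone}E$ is a closed subspace.
- (BL) Some $x\in F$ has all its coordinates positive.
- (BW) $\overline{\operatorname{cone}}\,(F-S)=X$.

The last two were introduced, for finite-dimensional range, in [3] and [4].

**THEOREM 2.1** [8, Thm. 3.5]. *If* (GCQ) *holds and* $\inf(\mathrm L)$ *is finite, then strong duality holds.*

We recall some terminology from [17]. A set of finite objects is $\Sigma^0_1$, or recursively enumerable, if it is defined by a formula $\exists j\,\mathcal R$ with $\mathcal R$ decidable. Its members are thus the objects that possess a finite, checkable certificate. The classes $\Pi^0_1$, $\Sigma^0_3$, $\Pi^0_3$ correspond to the prefixes $\forall$, $\exists\forall\exists$, $\forall\exists\forall$. A set is *hard* for a class if every set in the class is its preimage under a computable map. It is *complete* if it also belongs to the class. A $\Pi^0_3$-hard set is not $\Sigma^0_3$.

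The implications in the next proposition are standard; see [15], [8]. We include the proof because the estimate is needed below.

**PROPOSITION 2.1.** *If* (GCQ) *holds, then $F\neq\emptyset$ and $\operatorname{cone}E=A(X)$. Moreover, there is $\kappa$ such that every $y\in A(X)$ can be written as*

$$y=Ax-\lambda b,\qquad x\in S,\quad\lambda\ge0,\quad\|x\|+\lambda\le\kappa\|y\|. \tag{2.1}$$

*For every stationary program,* (S) ⇔ (R) ⇒ (GCQ) ⇒ (BL) ⇔ (BW).

*Proof.* Assume (GCQ). Since $-b\in E$, we have $b=\lambda(Ax-b)$ for some $x\in S$ and $\lambda\ge0$. Then $\bar x=\lambda x/(1+\lambda)$ is feasible. It follows that $A(S)\subset E\subset A(X)$, so $\operatorname{cone}E=A(X)$. The set $\{Ax-\lambda b:x\in S,\ \lambda\ge0,\ \|x\|+\lambda\le1\}$ is convex, weakly compact, and absorbing in the Banach space $A(X)$. It is therefore a neighborhood of $0$ there, which gives (2.1).

For small $y\in A(X)$ we have $\lambda\le1$ in (2.1), and then $b+y=A(x+(1-\lambda)\bar x)$. Hence (R) implies (S). The implications (S) ⇒ (R) ⇒ (GCQ) are immediate. Next, take $x'\in S$ with positive coordinates and apply (2.1) to $-Ax'$. The point $(x+x'+\bar x)/(1+\lambda)$ satisfies (BL).

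Under (BL), $\operatorname{cone}(F-S)$ contains every finitely supported sequence, so (BW) holds. Under (BW), no coordinate vanishes identically on $F$. A convergent convex combination of countably many feasible points then satisfies (BL). □

When the range is finite-dimensional, (BL) implies (GCQ) [8, Prop. 3.2]. The following theorem shows exactly what must be added for stationary programs. Put $P(z)=B-zC$.

**THEOREM 2.2.** *A stationary program satisfies* (GCQ) *if and only if the following three conditions hold:*

(a) *$P(z)$ has the same rank at all complex $z$ with $|z|=1$;*

(b) *$P(1)v=0$ for some vector $v$ with positive coordinates;*

(c) (BL).

We identify a sequence $x$ with the function $x(z)=\sum x_nz^n$ in the Hardy space $H^2$. Then $A$ is multiplication by $P$. Write the Smith form $P=U_1DU_2$ over $\mathbb Q[z]$, where $U_1,U_2$ have polynomial inverses and the nonzero entries of $D$ are the diagonal entries $\pi_1,\dots,\pi_r$. Multiplication by a nonzero polynomial has closed range in $H^2$ exactly when the polynomial has no zero on the unit circle. Therefore

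$$\text{(a)}\iff\text{no }\pi_j\text{ vanishes on }|z|=1\iff A(X)\text{ is closed}. \tag{2.2}$$

Let $N(z)$ consist of the last $k-r$ columns of $U_2^{-1}$. Then $\operatorname{Ker}A=N\,(H^2)^{k-r}$. Under (a), the columns of $N(1)$ span $\operatorname{Ker}P(1)$. We write $x^-$ for the coordinatewise negative part of $x$.

**LEMMA 2.1.** *Under* (a) *and* (b)*, one can compute an integer $m$ and a rational $\kappa_0$ with the following property. For every $x\in X$ there is $h\in\operatorname{Ker}A$ such that $\|h\|\le\kappa_0\|x^-\|$ and $x_n+h_n\ge0$ for all $n\ge m$.*

*Proof.* Choose a rational $v\in\operatorname{Ker}P(1)$ with all coordinates at least $2$, and write $v=N(1)\gamma$ with $\gamma$ rational. The polynomial $g=N\gamma=\sum_{j=0}^mg_jz^j$ satisfies $Pg=0$ and $\sum g_j=v$. Put $G=\sum_j|g_j|_1$ and choose a rational $\rho\in(0,1)$ with $(\rho^{-m}-1)G\le1$. Let

$$\sigma_n=\sum_{l\ge0}\rho^{|n-l|}\,|x_l^-| .$$

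Then $\sigma_n\ge|x_n^-|$ and $\|\sigma\|\le\frac{1+\rho}{1-\rho}\|x^-\|$. Also $|\sigma_{n-j}-\sigma_n|\le(\rho^{-m}-1)\sigma_n$ for $0\le j\le m\le n$.

Set $h(z)=g(z)\sigma(z)\in\operatorname{Ker}A$. For $n\ge m$, each coordinate of $h_n=\sum_jg_j\sigma_{n-j}$ differs from that of $\sigma_nv$ by at most $\sigma_n$. It is thus at least $\sigma_n$. Take $\kappa_0=G(1+\rho)/(1-\rho)$. □

*Proof of Theorem 2.2.* Assume (a) and (b), and suppose only that

$$\text{some }\bar x\in F\text{ has all coordinates of }\bar x_0,\dots,\bar x_m\text{ positive.} \tag{2.3}$$

Given $x\in X$, take $h$ from Lemma 2.1. For large $\lambda>0$ we have $x+h+\lambda\bar x\in S$, and so

$$Ax=A(x+h+\lambda\bar x)-\lambda b\in\operatorname{cone}E.$$

Thus $\operatorname{cone}E=A(X)$, which is closed by (2.2).

Conversely, assume (GCQ). Proposition 2.1 and (2.2) give (a) and (c). If (b) fails, Stiemke's theorem of the alternative gives $\eta$ such that $w=P(1)^T\eta$ is nonnegative and nonzero. For $0<\rho<1$ let $x'_n=\rho^n(1,\dots,1)$. Apply (2.1) to $-Ax'$ and add $x'$ to the resulting element of $S$. We obtain $x\ge x'$ and $\lambda\ge 0$ with

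$$Ax=\lambda b,\qquad\|x\|+\lambda=O\big((1-\rho)^{-1/2}\big)\quad(\rho\to1).$$

Evaluation of $P(z)x(z)=\lambda b$ at $z=\rho$ gives

$$w\cdot x(\rho)=\lambda\,\eta\cdot b-(1-\rho)\,\eta\cdot Cx(\rho).$$

Since $|x(\rho)|\le\|x\|(1-\rho^2)^{-1/2}$, the right side is $O((1-\rho)^{-1/2})$. The left side is at least $|w|_1/(1-\rho^2)$, a contradiction. □

*Example 2.1.* Apart from one additional vector, the sum of the two subspaces in [8, Ex. 3.3] is the range of the operator with $P(z)=\begin{pmatrix}1&-z\\-1&1\end{pmatrix}$. Its determinant is $1-z$, so (a) fails. For the scalar data $B=b=1$, $C=\frac12$, the operator $A$ is invertible and (BL) holds, but (b) fails.

**COROLLARY 2.1.** *The set of rational data satisfying* (GCQ) *is $\Sigma^0_1$. The same is true of* (R) *and* (S).

*Proof.* Conditions (a) and (b) are decidable, by root location and linear programming. Suppose they hold. The equation $Ax=b$ is solvable in $X$ exactly when $\beta=U_1^{-1}b$ satisfies $\beta_j=0$ for $j>r$ and no $\beta_j/\pi_j$ has a pole in the closed unit disc. This is decidable, and it yields a solution $x^0$ that is a rational function over $\mathbb Q$.

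The functions $x=x^0+N\gamma$, with $\gamma$ a polynomial vector over $\mathbb Q$, are dense in the solution set. We claim that (GCQ) holds exactly when one of them satisfies

$$\text{every coordinate of }x_0,\dots,x_m\text{ exceeds }\kappa_0\|x^-\|. \tag{2.4}$$

Under (GCQ), any such $x$ close enough to a point given by (BL) satisfies (2.4). Conversely, (2.4) and Lemma 2.1 give (2.3), which implies (GCQ).

Cauchy's estimates give a computable geometric bound on the coefficients of $x$. Hence $\|x^-\|$ is computable, and the strict inequalities (2.4), when true, are confirmed in finite time.

Finally, (R) means that (GCQ) holds and $A$ is onto. The latter says that $r=d$ and no $\pi_j$ vanishes in the closed disc, which is decidable. □

## 3. Comparison of constraint qualifications with zero duality gap.

We first encode a computation by polyhedral data. We then use this encoding twice, once in the dual program and once in the primal.

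### 3.1. Encoding a computation.

Several of the devices used here are known. A tape is stored in the digits of a real number, as in [11]. Alternatives are convexified by splitting the variables, as in [2], and quadratic monomials are treated as new variables, as in [19]. The use of a square to control a piecewise linear iteration was suggested by the sawtooth expansion of $x^2$ in [20]. The main point is Lemma 3.2, which shows that convexification creates no false computations.

A *counter program* is a finite list of instructions acting on nonnegative integer counters numbered $0,\dots,s-2$. Instruction $j$ has one of three forms:

- increase counter $l$ by one and go to $j'$;
- test counter $l$: if it is positive, decrease it by one and go to $j'$, and otherwise go to $j''$;
- print one of the symbols $0,1,\bullet$ and go to $j'$.

On input $t\ge1$, the program starts at instruction $1$ with $t$ in counter $0$ and the other counters empty. It runs forever. Such programs can evaluate every partial computable function [13].

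We simulate the program by an automaton that reads one letter and writes two at each step. The letters are $0,\dots,s$, and we write $*=s-1$ and $\#=s$. The set $Q$ of states consists of *start*, *wait*, and three states $J_j,J_j^?,J_j^\bullet$ for each instruction $j$.

A *label* is a pair $i=(q,a)$ of a state and a letter. To each label we assign a new state and two letters $(q';a',a'')$. The default is $(q;a,*)$, with the following exceptions.

| Label | Instruction $j$ | $(q';a',a'')$ |
|---|---|---|
| $(\text{start},0)$, $(\text{wait},0)$ | | $(\text{wait};0,0)$ |
| $(\text{wait},\#)$ | | $(J_1;\#,*)$ |
| $(J_j,\#)$, $(J_j^\bullet,\#)$ | increases $l$ | $(J_{j'};\#,l)$ |
| $(J_j,\#)$, $(J_j^\bullet,\#)$ | tests $l$ | $(J_j^?;\#,*)$ |
| $(J_j^?,l)$ | tests $l$ | $(J_{j'};*,*)$ |
| $(J_j^?,\#)$ | tests $l$ | $(J_{j''};\#,*)$ |
| $(J_j,\#)$, $(J_j^\bullet,\#)$ | prints $0$ or $1$ | $(J_{j'};\#,*)$ |
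| $(J_j,\#)$, $(J_j^\bullet,\#)$ | prints $\bullet$ | $(J_{j'}^\bullet;\#,*)$ |

The labels in the last two rows are said to *print* the corresponding symbol.

The *run* on input $t$ is defined as follows. Put $q_0=\text{start}$, $a_t=\#$, and $a_n=0$ for the other $n\le2t$. Let $(q_{n+1};a_n',a_n'')$ be the triple assigned to $i_n=(q_n,a_n)$. For $n\ge t$, put $a_{2n+1}=a_n'$ and $a_{2n+2}=a_n''$.

**LEMMA 3.1.** *The letter $\#$ occurs exactly at the times $n_\nu=2^\nu(t+1)-1$, $\nu\ge0$. The run prints the same sequence of symbols as the counter program.*

*Proof.* Call $a_{n_\nu},\dots,a_{2n_\nu}$ block $\nu$. Block $0$ is $\#$ followed by $t$ zeros, and block $\nu+1$ is what the automaton writes while reading block $\nu$. Each block therefore contains exactly one $\#$, at its beginning.

Let a block represent the counter values by the numbers of occurrences of the letters $0,\dots,s-2$. The table shows that an increase, a print, or a successful test is executed during one block. An unsuccessful test takes two blocks and leaves these numbers unchanged. □

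Let $K\ge8$ be an integer, to be fixed below. Put

$$\xi_n=\sum_{l=n}^{\max(2n,t)}a_lK^{n-l},\qquad u_n=K^{-n}.$$

In particular, $\xi_0=sK^{-t}$. For a label $i=(q,a)$ with triple $(q';a',a'')$, put

$$w_i=a'+a''/K,\qquad T_i(\xi,u)=\big(K(\xi-a)+w_iu,\ u/K\big).$$

The definitions give, for all $n\ge0$,

$$(\xi_{n+1},u_{n+1})=T_{i_n}(\xi_n,u_n),\qquad 0\le K(\xi_n-a_n)\le2s. \tag{3.1}$$

For $i=(q,a)$, write $\eta=K(\xi-a)$. Let $\Lambda_i$ be the set of linear functionals $\mu$ on the polynomials of degree at most two in $(\xi,u)$ such that

$$\mu(1)=1,\qquad|\mu(M)|\le4s^2\quad\text{for }M=\eta,\ u,\ \eta^2,\ \eta u,\ u^2 .$$

If $q=\text{start}$, we also require $\mu((u-1)\psi)=0$ for every affine $\psi$. Each $\Lambda_i$ is a nonempty rational polytope that does not depend on $t$.

Let $\mathcal V$ be the finite-dimensional space of families $\varphi=(\varphi^q)_{q\in Q}$ of such polynomials, with the monomial basis. Let $\mathbf 1\in\mathcal V$ have all components equal to $1$. For $\mu\in\Lambda_i$ we write

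$$\mu[\varphi]=\mu(\varphi^q),\qquad\mu^+[\varphi]=\mu(\varphi^{q'}\circ T_i).$$

Let $\varepsilon_n$ be evaluation at $(\xi_n,u_n)$. By (3.1),

$$\varepsilon_n\in\Lambda_{i_n},\qquad\varepsilon_n^+[\varphi]=\varepsilon_{n+1}[\varphi]. \tag{3.2}$$

**LEMMA 3.2.** *If $K$ is large enough in terms of $s$, then for every $t\ge1$ there is a bounded sequence $(h_n)$ in $\mathcal V$ with the following properties. The start component of $h_0$ is $(\xi-sK^{-t})^2$, and its other components are $1$. For all $n$, all labels $i$, and all $\mu\in\Lambda_i$:*

(i) $|\mu[h_n]|\le K$ *and* $|\mu^+[h_{n+1}]|\le K$;

(ii) *if $i=i_n$, then* $\mu^+[h_{n+1}]=K^2\mu[h_n]$;

(iii) *if $i\ne i_n$, then* $\mu[h_n]\ge\frac12$.

*Proof.* All implied constants depend only on $s$. Put

$$\theta_n=\sum_{j\ge0}w_{i_{n+j}}K^{-2j-1}=O(1/K),\qquad\psi_n=\xi-\xi_n+\theta_n(u-u_n).$$

Since $K\theta_n=w_{i_n}+\theta_{n+1}/K$, equation (3.1) gives $\psi_{n+1}\circ T_{i_n}=K\psi_n$. Define $h_n^q=\psi_n^2$ for $q=q_n$, and $h_n^q=1$ otherwise. This sequence is bounded and satisfies (ii).

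Fix $i=(q,a)$ and $\mu\in\Lambda_i$. In the coordinates $(\eta,u)$ of this label,

$$\psi_n=(a-\xi_n-\theta_nu_n)+\eta/K+\theta_nu .$$

The constant term is $a-a_n+O(1/K)$, and the other two coefficients are $O(1/K)$. Hence

$$\mu(\psi_n^2)=(a-a_n)^2+O(1/K).$$

If $q\ne q_n$, then $\mu[h_n]=1$. These two facts give (iii) and the first half of (i) for large $K$. The function

$$\psi_{n+1}\circ T_i=\eta+(w_i+\theta_{n+1}/K)u-\xi_{n+1}-\theta_{n+1}u_{n+1}$$

has coefficients $O(1)$. Thus $\mu^+[h_{n+1}]=O(1)$, which completes (i).

Finally, $\psi_0^2-(\xi-\xi_0)^2$ is the product of $u-1$ and an affine function. Replacing the start component of $h_0$ by $(\xi-\xi_0)^2$ therefore changes none of the numbers $\mu[h_0]$. □

We fix such a $K$. Note that $h_0$ is rational and computable from $t$, and that $\varepsilon_0[h_0]=0$.

### 3.2. Conditions between (S) and zero gap.

**THEOREM 3.1.** *Let $H$ be a nonempty recursively enumerable set of positive integers. There are rational $B,C,c$ and a computable sequence of rational vectors $b_t$ such that the corresponding stationary programs satisfy $\max(\mathrm{DL}_t)=0$ for all $t\geq 1$, and:*

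(i) *if $t\in H$, then* (S), (R), (GCQ), (BL), (BW) *all hold and $\inf(\mathrm L_t)=0$;*

(ii) *if $t\notin H$, then all five conditions fail and $\inf(\mathrm L_t)=1$.*

*Proof.* Take a counter program that prints some symbol if and only if $t\in H$. For $\varphi,\varphi'\in\mathcal V$ put

$$\Delta(\varphi,\varphi')=\min\{\mu[\varphi]-\tfrac12\mu^+[\varphi']:\ \mu\in\Lambda_i,\ i\text{ does not print}\}.$$

This is a minimum of finitely many rational linear forms, and

$$\Delta(\varphi+\alpha\mathbf1,\varphi'+\alpha'\mathbf1)=\Delta(\varphi,\varphi')+\alpha-\alpha'/2. \tag{3.3}$$

Write elements of $\mathbb R^d=\mathcal V\times\mathbb R^2$ as $\sigma=(\varphi,p,r)$, and identify $\mathbf1$ with $(\mathbf1,0,0)$. Let $\Gamma$ be the rational polyhedral cone of triples $(\sigma,\sigma',e)$ such that

$$e\ge0,\qquad\Delta(\varphi,\varphi')\ge\max\{|r'|,\ |p'-p-r+e|,\ e-r\}. \tag{3.4}$$

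Using rational generators of $\Gamma$ as columns, we obtain $B,C,c$ with

$$\Gamma=\{(Bx,Cx,c\cdot x):x\in\mathbb R^k_+\},\qquad c\ge0.$$

Put $b_t=(h_0,0,1)$.

By Carathéodory's theorem, each element of $\Gamma$ has a representation whose coefficients are bounded by a fixed multiple of its norm. Hence every square-summable sequence in $\Gamma$ comes from a point of $S$. Call a square-summable sequence $(\sigma_n,\sigma_{n+1},e_n)\in\Gamma$ a *path* from $\sigma_0$, with cost $\sum2^{-n}e_n$. The costs of paths from $\sigma_0$ are exactly the values of $f$ on $\{x\in S:Ax=\sigma_0\}$.

*Two paths.* Let $(g_n)$ be any square-summable sequence in $\mathcal V$ with $\Delta(g_n,g_{n+1})\ge0$ for all $n$. It gives rise to the following paths, in both of which $r_0=1$ and $r_n=0$ for $n\ge1$.

(P1) Take $\varphi_n=g_n$, $p_n=0$, $e_0=1$, and $e_n=0$ for $n\ge1$. This is a path from $(g_0,0,1)$ of cost $1$.

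(P2) Given $\delta>0$, choose $j\ge1$ with $\delta2^j\ge1$. Take $\varphi_n=g_n+\delta2^n\mathbf1$ for $n\le j$, and $\varphi_n=g_n$ afterwards. Take $p_n=1$ for $1\le n\le j$, $p_n=0$ otherwise, and $e_n=0$ throughout. By (3.3), this is a path from $(g_0+\delta\mathbf1,0,1)$ of cost $0$.

By Lemma 3.2, the sequence $g_n=(2/K^2)^nh_n$ is admissible here. From now on $g_n$ denotes this sequence.

*The dual value.* Since $c\ge0$, the point $y=0$ is dual feasible. For any dual feasible $y$, (P2) and weak duality give $(b_t+\delta\mathbf1)\cdot y_0\le0$ for all $\delta>0$. Thus $\max(\mathrm{DL}_t)=0$.

*The case $t\in H$.* Suppose that $i_m$ prints, and put $\delta=K^{-2m}/2$. Every nonprinting label differs from $i_m$, so Lemma 3.2(iii) gives $\Delta(g_m-\delta2^m\mathbf1,0)\ge0$. Hence the sequence

$$\hat g_n=g_n-\delta2^n\mathbf1\quad(n\le m),\qquad\hat g_n=0\quad(n>m)$$

is also admissible. Applied to it, (P2) gives $\inf(\mathrm L_t)=0$, and (P1) gives $b_t-\delta\mathbf1\in A(S)$.

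We now verify (S). By (3.3) and (3.4), there is $\kappa$ such that $(\sigma+\alpha\mathbf1,\alpha'\mathbf1,0)\in\Gamma$ whenever $\alpha-\alpha'/2\ge\kappa|\sigma|$. Given $y\in Y$, put

$$\alpha_n=\kappa\sum_{j\ge0}2^{-j}|y_{n+j}|.$$

The triples $(y_n+\alpha_n\mathbf1,\alpha_{n+1}\mathbf1,0)$ form a square-summable sequence in $\Gamma$. They show that $y+\alpha_0\mathbf1\in A(S)$, with $\alpha_0\mathbf1$ placed at stage $0$. If $\|y\|$ is small, then $\alpha_0\le\delta$, and

$$b_t+y=(y+\alpha_0\mathbf1)+\frac{\alpha_0}{\delta}(b_t-\delta\mathbf1)+\Big(1-\frac{\alpha_0}{\delta}\Big)b_t\in A(S).$$

So (S) holds, and Proposition 2.1 gives the other four conditions.

*The case $t\notin H$.* The program is feasible by (P1). Consider any path from $b_t$ and put $\tau_n=\varepsilon_n[\varphi_n]$. This sequence is bounded and $\tau_0=0$. No $i_n$ prints, so (3.2) gives

$$0\le\Delta(\varphi_n,\varphi_{n+1})\le\tau_n-\tau_{n+1}/2.$$

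Multiplying by $2^{-n}$ and summing, we find that $\Delta(\varphi_n,\varphi_{n+1})=0$ for every $n$. By (3.4), $r_n=e_n=0$ and $p_n=1-e_0$ for all $n\ge1$. As in [8, Ex. 3.3], a constant sequence in $\ell_2$ must vanish. Thus $e_0=1$ and $\inf(\mathrm L_t)=1$.

By Theorem 2.1, (GCQ) fails, and so do (R) and (S). Conditions (a) and (b) of Theorem 2.2 do not involve $t$, and they hold because $H\ne\emptyset$. Hence (BL) fails, and so does (BW). □

Call a condition on the data *sufficient* if every stationary program of finite value that satisfies it has zero gap.

**COROLLARY 3.1.** *For stationary programs,* (S), (R) *and* (GCQ) *are $\Sigma^0_1$-complete, and* (BL) *and* (BW) *are undecidable. No sufficient condition that holds for all programs of finite value satisfying* (S) *is decidable.*

*Proof.* Take $H$ to be $\Sigma^0_1$-complete. Each of the conditions in question holds for $(\mathrm L_t)$ exactly when $t\in H$. The upper bounds are Corollary 2.1. □

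The last assertion covers every sufficient condition weaker than (GCQ), including closedness conditions such as that of [6].

### 3.3. The exact complexity of zero gap.

We now place the computation in the primal program. It will run at a scale comparable to $1/n$, which is square-summable but not summable. Its accumulated output then affects primal feasibility, although the tail of that output is arbitrarily small in $Y$.

**THEOREM 3.2.** *Let $(\omega_{t,j})_{t,j\ge1}$ be a computable array of rational numbers in $[0,1]$. There are rational $B,C,c$ and a computable sequence of distinct rational vectors $b_t$ such that the corresponding stationary programs satisfy*

$$\inf(\mathrm L_t)=\limsup_{j\to\infty}\omega_{t,j},\qquad\max(\mathrm{DL}_t)=0 .$$

*Proof.* Attach to a counter program a register $v\in[0,1]$, initially $0$. Printing a digit $\beta\in\{0,1\}$ replaces $v$ by $(v+\beta)/2$. Printing $\bullet$ *reports* the current value of $v$.

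We use a program that does the following for $j=1,2,\dots$. It computes an integer $w\in[0,2^j)$ with $|w2^{-j}-\omega_{t,j}|\le2^{-j}$. It prints the $j$ binary digits of $w$, least significant first, and then prints $\bullet$. The $j$th reported value is within $2^{1-j}$ of $\omega_{t,j}$. Thus the reported values have upper limit $\omega=\limsup_j\omega_{t,j}$.

Let $v_n$ be the content of the register at time $n$ of the run. Call a label *loaded* if its state is one of the $J_j^\bullet$. Put $\bar v_n=v_n$ if $i_n$ is loaded, and $\bar v_n=0$ otherwise. If a value is reported at time $n_\nu$, then $\bar v_n$ equals that value for $n_\nu<n\le n_{\nu+1}$. Outside such intervals $\bar v_n=0$. In particular, $\limsup\bar v_n=\omega$.

Let $\lambda_i=\frac12$ if the letter of $i$ is $\#$, and $\lambda_i=1$ otherwise. Put $m_n=\prod_{l<n}\lambda_{i_l}$. By Lemma 3.1, $m_n=2^{-\nu-1}$ for $n_\nu<n\le n_{\nu+1}$. Hence

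$$\sum_{n_\nu<n\le n_{\nu+1}}m_n=\frac{t+1}2\ge1,\qquad\sum_nm_n^2<\infty. \tag{3.5}$$

*The linear program.* At stage $n$ we use the following nonnegative variables:

- for each label $i$, weights on the vertices of $\Lambda_i$; these define a functional $\mu_{n,i}\in\operatorname{cone}\Lambda_i$, and their sum is $m_{n,i}=\mu_{n,i}(1)$;
- for each label $i$, numbers $V_{n,i},W_{n,i}$ and slack variables enforcing $V_{n,i}\le m_{n,i}$ and $W_{n,i}\le m_{n,i}$;
- two numbers $p_n,z_n$.

Put $V_{n,i}^+=(V_{n,i}+\beta m_{n,i})/2$ if $i$ prints the digit $\beta$, and $V^+_{n,i}=V_{n,i}$ otherwise. Note that $i_0=(\text{start},0)$ for every $t$, and that $i_n\ne i_0$ for $n\ge1$. The remaining constraints are

$$\sum_i\mu_{0,i}[\varphi]=\varepsilon_0[\varphi],\qquad\sum_i\mu_{n+1,i}[\varphi]=\sum_i\lambda_i\mu_{n,i}^+[\varphi]\qquad(\varphi\in\mathcal V), \tag{3.6}$$

$$\sum_iV_{0,i}=0,\qquad\sum_iV_{n+1,i}=\sum_i\lambda_iV_{n,i}^+, \tag{3.7}$$

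$$\sum_{i\ne i_0}W_{0,i}=0,\qquad\sum_{i\ne i_0}W_{n+1,i}=\sum_i\lambda_iW_{n,i}, \tag{3.8}$$

$$p_0=0,\qquad p_{n+1}=p_n+\sum_{i\text{ loaded}}V_{n,i}-\sum_iW_{n,i}+z_n. \tag{3.9}$$

The objective is $\sum_n2^{-n}W_{n,i_0}$. It suffices to impose (3.6) on the monomial basis of $\mathcal V$. The slack equations are rows in which $C$ and $b$ vanish. We therefore have a stationary program with $c\ge0$. The input $t$ enters only through $\varepsilon_0$, which is part of $b_t$ and determines $t$.

*Every feasible point follows the run.* Taking $\varphi=\mathbf1$ in (3.6) gives $\sum_im_{n,i}\le1$. Put $G_n=\sum_i\mu_{n,i}[h_n]$. Then $G_0=0$, and $|G_n|\le K$ by Lemma 3.2(i). By (3.6) and Lemma 3.2,

$$\begin{aligned}\lambda_{i_n}K^2G_n-G_{n+1}&=\sum_{i\ne i_n}\Big(\lambda_{i_n}K^2\mu_{n,i}[h_n]-\lambda_i\mu_{n,i}^+[h_{n+1}]\Big)\\&\ge\Big(\frac{K^2}4-K\Big)\sum_{i\ne i_n}m_{n,i}.\end{aligned}$$

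It follows that $G_n\le0$ for all $n$. If some $G_n$ were negative, the sequence would be unbounded, since $\lambda_{i_n}K^2\ge2$. Hence every $G_n$ is zero, and $m_{n,i}=0$ for $i\ne i_n$.

Equations (3.6)–(3.8) now give, by induction,

$$\mu_{n,i_n}=m_n\varepsilon_n,\qquad V_{n,i_n}=m_nv_n,\qquad W_{n,i_n}=m_nr, \tag{3.10}$$

where $r=W_{0,i_0}\in[0,1]$ is the value of the objective. Equation (3.9) becomes

$$p_0=0,\qquad p_{n+1}=p_n+m_n(\bar v_n-r)+z_n. \tag{3.11}$$

Conversely, let $r\in[0,1]$, and let $p,z$ be nonnegative square-summable sequences satisfying (3.11). Then (3.10) yields a feasible point. Indeed, all the other variables at stage $n$ are at most $m_n$, so they are square-summable by (3.5).

*The primal value.* Suppose $r<\omega$. For some $\delta>0$, infinitely many reported values exceed $r+\delta$. By (3.5) and (3.11), $p$ increases by at least $\delta$ over each of the corresponding intervals. Thus $p\notin\ell_2$, and this $r$ is not feasible.

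Suppose instead that $r>\omega$ or $r=1$. Define $p$ by the queueing recursion of [12],

$$p_0=0,\qquad p_{n+1}=\max\{0,\ p_n+m_n(\bar v_n-r)\}.$$

Then (3.11) holds with $0\le z_n\le m_n$. If $r=1$, then $p=0$. If $r>\omega$, then $p_n=0$ for large $n$, because $\sum m_n=\infty$. So this $r$ is feasible, and $\inf(\mathrm L_t)=\omega$.

*The dual value.* The point $y=0$ is dual feasible. Fix $j$, take $r=0$ in (3.10), and put

$$p_0=0,\qquad p_{n+1}=\max\{0,\ p_n+m_n\bar v_n-2m_n\chi_n\},$$

where $\chi_n=1$ for $n\ge j$ and $\chi_n=0$ otherwise. Let $z_n\in[0,2m_n]$ be the amount added by taking the maximum. Again $p$ has finite support. We obtain $x^j\in S$ with

$$f(x^j)=0,\qquad\|Ax^j-b_t\|^2=4\sum_{n\ge j}m_n^2\longrightarrow0.$$

Every dual feasible $y$ satisfies $\langle y,Ax^j\rangle\le f(x^j)=0$, and so $b_t\cdot y_0\le0$. □

For the upper bounds we need a compactness argument.

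**LEMMA 3.3.** *Each of the following is a $\Pi^0_1$ property of the data, an integer $M\ge1$, and a rational number $\gamma$:*

(i) *some $x\in F$ has $\|x\|\le M$ and $f(x)\le\gamma$;*

(ii) *some $x\in F$ and some dual feasible $y$ have $\|x\|,\|y\|\le M$ and $f(x)-b\cdot y_0\le\gamma$.*

*Proof.* We treat (ii); for (i), omit $y$. For each $j$, consider the finite system in $x_0,\dots,x_j,y_0,\dots,y_j$ consisting of the constraints that involve only these variables, the two truncated norm bounds, and

$$\sum_{n\le j}2^{-n}c\cdot x_n-b\cdot y_0\le\gamma+2^{-j}M|c|_1 .$$

Its solvability is decidable by Tarski's decision procedure for the reals. If (ii) holds, all these systems are solvable. Conversely, if they are all solvable, a diagonal argument gives a coordinatewise limit of solutions. The limit satisfies all the constraints and both norm bounds. It also satisfies the last inequality of (ii), since the series for $f$ converges uniformly on bounded sets. □

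**THEOREM 3.3.** *The set of stationary programs with zero gap is $\Pi^0_3$-complete. For every $\Pi^0_3$ set $H$ of positive integers, there are fixed rational $B,C,c$ and a computable sequence of distinct rational $b_t$ such that all the programs $(\mathrm L_t)$ have finite value and*

$$t\in H\iff(\mathrm L_t)\text{ has zero gap}\iff\text{strong duality holds for }(\mathrm L_t).$$

*Proof.* By weak duality, a program has zero gap exactly when for every $j$ there is $M$ such that Lemma 3.3(ii) holds with $\gamma=1/j$. This is a $\Pi^0_3$ condition.

Now let $H=\{t:\forall j\,\exists m\,\forall l\ \mathcal R(t,j,m,l)\}$ with $\mathcal R$ decidable. The sets

$$Z_{t,j}=\{m:\ \text{for each }m'\le m\text{ there is }l\text{ such that }\mathcal R(t,j,m',l)\text{ fails}\}$$

are recursively enumerable, uniformly in $t$ and $j$. We have $t\in H$ exactly when $Z_{t,j}$ is finite for every $j$.

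For a given $t$, enumerate these sets simultaneously, listing at most one new element per step. Put $\omega_{t,n}=2^{-j}$ if step $n$ adds an element to $Z_{t,j}$, and $\omega_{t,n}=0$ if it adds none. Then $\limsup_n\omega_{t,n}=0$ exactly when $t\in H$. Apply Theorem 3.2. □

**COROLLARY 3.2.** *Every sufficient condition of class $\Sigma^0_3$ fails for infinitely many stationary programs for which strong duality holds.*

*Proof.* Take $H$ to be $\Pi^0_3$-complete in Theorem 3.3. The set of $t$ for which $(\mathrm L_t)$ satisfies the condition is a $\Sigma^0_3$ subset of $H$. If it omitted only finitely many elements of $H$, then $H$ would be $\Sigma^0_3$. □

This limits the method of [8], in which a duality theorem is obtained by transforming the program into one that satisfies (R). Suppose an algorithm generates from each program a list, possibly infinite, of stationary reformulations. By Corollary 2.1, the condition that one of them satisfies (R) or (GCQ) is $\Sigma^0_1$. If this condition is sufficient, Corollary 3.2 applies to it. The corollary also applies to any sufficient condition that can be confirmed by an algorithm with an oracle for (GCQ), since such a condition is $\Sigma^0_2$ by Post's theorem [17].

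We finish by determining the optimal values. The class of numbers that appears is the class $\Pi_2$ of Zheng and Weihrauch [22].

**THEOREM 3.4.** *A real number is the optimal value of a stationary program if and only if it is the upper limit of a computable sequence of rational numbers.*

*Proof.* Let $\omega$ be such an upper limit. Subtract $\lfloor\omega\rfloor$ from the sequence and truncate its terms to $[0,1]$. Theorem 3.2 gives a program of value $\omega-\lfloor\omega\rfloor$. Adjoining an independent variable with scalar data $B=b=1$, $C=0$, $c=\lfloor\omega\rfloor$ gives a program of value $\omega$.

Conversely, let $\omega=\inf(\mathrm L)$ be finite. Put $\omega_M=\min\{f(x):x\in F,\ \|x\|\le M\}$, with $\min\emptyset=+\infty$. Then $\omega_M$ decreases to $\omega$. By Lemma 3.3(i), the relation $\gamma<\omega_M$ is recursively enumerable.

Fix an integer $l>|\omega|$. Enumerate without repetition the pairs $(M,\gamma)$ such that $\gamma\in2^{-M}\mathbb Z\cap[-l,l]$ and $\gamma<\omega_M$. Each $M$ occurs finitely often, and the largest $\gamma$ paired with it lies in $[\omega-2^{-M},\omega_M)$. The second components therefore form a computable sequence with upper limit $\omega$. □

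We have not tried to make the matrices small. We also leave open the exact complexity of (BL) when (a) or (b) fails, and that of strong duality, for which Theorem 3.3 gives only $\Pi^0_3$-hardness.
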